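\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem*{cit}{}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Lower bounds for coupling from the past]
{Lower bounds for coupling from the past for the planar Potts model with $q>4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coupling from the past, combined with planar duality, produces exact samples of the Ising model on the square lattice with $N=L^2$ vertices in polynomial time at every fixed temperature. The duality step also works for the $q$-state Potts model. We show how far the method reaches when $q>4$ and the underlying chain is the single-edge heat bath dynamics of the random cluster model. For $\beta\ne\beta_c$ near the critical value $\beta_c$, the running time is at most $c_\beta N(\log N)^2$, and the best constant is $c_\beta=\exp(\Theta(1/|\beta-\beta_c|))$. At $\beta=\beta_c+K/L$, for a suitable constant $K$, the running time is $\exp(\Theta(L))$, although the boundary is free. For every fixed $\beta>\beta_c$ we construct connected induced subgraphs of $\Z^2$ with $N$ vertices on which it is at least $\exp(c\sqrt N/(\log N)^3)$. For integer $q>4$, the last two lower bounds also hold for the mixing times of the Swendsen--Wang and single-spin heat bath dynamics, both on the graph and on its dual.
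\end{abstract}

\maketitle

\section{Introduction}

This article is about the limits of a method for exact sampling. Ullrich \cite{U1} samples the Ising model on the square lattice $G_L$ with $N=L^2$ vertices by coupling from the past, run on $G_L$ at high temperatures and on the dual graph at low temperatures. This takes at most $c_\beta N(\log N)^2$ steps on average for $\beta\ne\beta_c$, and polynomially many at $\beta_c$. He reports the belief that the constant grows like the inverse distance to $\beta_c$, and he closes with the remark that the reduction to high temperatures also applies to the Potts model.

We determine the cost of this method for $q>4$. The single-spin dynamics is no longer monotone, so we use the single-edge dynamics of the random cluster model, as Propp and Wilson \cite{PW} do. Let $T_\beta(G)$ be the expected number of steps of the resulting algorithm on the graph $G$, and let $\beta_c=\log(1+\sqrt q)$. By \emph{the three chains} we mean this edge dynamics and, if $q$ is an integer, the Swendsen--Wang and the single-spin heat bath dynamics. On a dual graph they run at the dual inverse temperature $\beta^*$, and the spin dynamics has constant boundary condition, as in \cite{U1}.

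We prove two theorems.

\begin{cit}[Theorem~\ref{th-square}]
For $q>4$ there are $c,C,K,\delta_0>0$ such that the following holds for $L\ge2$ and $0<\delta:=|\beta-\beta_c|\le\delta_0$.
\begin{itemize}
\item[(i)] $T_\beta(G_L)\ge e^{c/\delta}N$ if $\beta>\beta_c$ and $L\ge K/\delta$, and also if $\beta<\beta_c$ and $L\ge e^{K/\delta}$.
\item[(ii)] If $\beta>\beta_c$ and $L\ge K/\delta$, the three chains have mixing time at least $e^{c/\delta}/N$, on $G_L$ and on its dual.
\item[(iii)] $T_\beta(G_L)\le e^{C/\delta}N(\log N)^2$.
\end{itemize}
\end{cit}

Thus the algorithm needs $\exp(\Theta(L))$ steps at $\beta=\beta_c+K/L$. It stays superpolynomial in the whole range $K/L\le\beta-\beta_c=o(1/\log L)$, and by (iii) the upper end of this range is sharp.

In \cite{U1} the model is defined on arbitrary finite subsets of $\Z^2$. In that generality the method fails for $q>4$ at every fixed low temperature.

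\begin{cit}[Theorem~\ref{th-subset}]
For $q>4$ and $\beta>\beta_c$ there are $c>0$ and connected induced subgraphs $G$ of $\Z^2$, with arbitrarily large numbers $N$ of vertices, such that $T_\beta(G)$ and the mixing times of the three chains, on $G$ and on its dual, are at least $\exp(c\sqrt N/(\log N)^3)$.
\end{cit}

For $T_\beta$, neither the power of $N$ nor the threshold $\beta_c$ can be improved, see Remark~\ref{rem-sharp}. All our lower bounds concern these chains and not arbitrary algorithms. For large $q$ there are efficient approximate samplers based on cluster expansions \cite{BCHPT}.

Earlier results for the square with free boundary point in the other direction. For fixed $\beta\ne\beta_c$ the edge dynamics mixes in polynomial time \cite{U3}, in fact in $O(N\log N)$ steps with a constant that depends on $\beta$ \cite{BS}. At $\beta_c$ it mixes in $\exp(L^{o(1)})$ steps if $q$ is large \cite{GL1}. Exponential lower bounds are known at $\beta_c$ on the torus \cite{BCT,GL1} and, for large $q$, under mixed boundary conditions \cite{GL2} and within distance $o(1/L)$ of $\beta_c$ on the torus \cite{GS}. Non-planar boundary wirings can also cause slow mixing \cite{BGV}. The closest result to Theorem~\ref{th-subset} is due to Blanca and Gheissari \cite{BG}. They obtain slow mixing at some arbitrarily low temperatures by subdividing non-planar graphs.

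The mechanism behind Theorem~\ref{th-square} is the nucleation of a droplet of diameter of order $1/\delta$. For the Ising model in a small external field this was established by Schonmann \cite{Sch} and, with the exact constant, by Schonmann and Shlosman \cite{SS}. From there we take the idea of conditioning on the absence of large droplets. We do not determine the exact constant in the exponent.

\section{The Potts and random cluster models}

Fix a real $q>4$. Until Section~\ref{sec-subset}, the constants $c,C>0$ depend only on $q$ unless stated otherwise, and they may change from line to line.

Let $G=(V,E)$ be a finite graph with $m$ edges, and let $p=1-e^{-\beta}$. The \emph{random cluster measure} is
\[
\mu(\omega)=\mu^G_p(\omega)\;\propto\;(e^\beta-1)^{|\omega|}\,q^{\kappa(\omega)},\qquad \omega\subseteq E,
\]
where $\kappa(\omega)$ counts the components, or \emph{clusters}, of $(V,\omega)$. The edges in $\omega$ are \emph{open} and the others are \emph{closed}. For integer $q$, independent uniform colors on the clusters give a sample $\sigma\in\{1,\dots,q\}^V$ of the \emph{Potts model}. Given $\sigma$, the monochromatic edges are open independently with probability $p$, and all others are closed.

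Put $p_c=1-e^{-\beta_c}$ and
\[
\hat p=\frac{p}{p+q(1-p)},\qquad h=\log\frac{e^\beta-1}{\sqrt q}.
\]
Then $h=0$ at $\beta_c$ and $dh/d\beta=1/p$. Hence $|h|\ge|\beta-\beta_c|$, and $|h|\le2|\beta-\beta_c|$ near $\beta_c$.

We use the following standard facts, see \cite{G}.
\begin{itemize}
\item Increasing events are positively correlated (the FKG inequality), and $\mu^G_p$ is stochastically increasing in $p$.
\item Given the edges outside $F\subseteq E$, the law on $F$ is the random cluster measure of the graph in which the given open edges are contracted and the closed ones are deleted. It lies stochastically between $\mu^{F,-}$ and $\mu^{F,+}$, the laws given that all edges outside $F$ are closed or open, respectively. In particular, an edge is open with conditional probability between $\hat p$ and $p$.
\item Identifying $k$ vertices changes probabilities by a factor of at most $q^k$.
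\item If $G$ is connected and planar, the duals of the closed edges follow the random cluster measure of the dual graph $G^*$ with $h^*=-h$. This defines $\beta^*$.
\end{itemize}
The graph $G_L^*$ consists of a square lattice of side $L-1$ and an outer vertex $v^*$.

Distances in $\Z^2$ are taken in the maximum norm $\|\cdot\|$. Let $\Lambda_n(v)$ be the box of radius $n$ around $v$, let $\partial\Lambda_n(v)$ be its set of vertices at distance $n$, and put $\Lambda_n=\Lambda_n(0)$. We write $E(U)$ for the set of edges with both endpoints in $U$. Let $A_n(v)$ be the event that an open lattice path joins $v$ to $\partial\Lambda_n(v)$. Such a path may not use $v^*$ or any identification of vertices.

The assumption $q>4$ enters through the discontinuity of the phase transition.

\begin{theorem}[\cite{DGHMT}, see also {\cite[Theorem 3]{DST}}]\label{th-decay}
There is $a>0$ such that $\mu^H_p(A_n(v))\le e^{-an}$ for all $p\le p_c$, all finite subgraphs $H$ of $\Z^2$, and all $v$ and $n$.
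\end{theorem}

The cited results concern the free infinite-volume measure at $p_c$, which dominates all these measures.

\section{Exact sampling}

A step of the \emph{edge dynamics} picks a uniform edge $e$ and a uniform $\xi\in[0,1]$. If the endpoints of $e$ are connected in $\omega\setminus e$, then $e$ becomes open if and only if $\xi\le p$. Otherwise it becomes open if and only if $\xi\le\hat p$. This update preserves inclusion of configurations. A step of the \emph{Swendsen--Wang dynamics} resamples $\omega$ given $\sigma$, and then $\sigma$ given $\omega$. A step of the \emph{spin dynamics} resamples the color of a uniform vertex given all other colors. On a dual graph it keeps the color of $v^*$ fixed.

The algorithm behind $T_\beta(G)$ runs the edge dynamics from $\emptyset$ and from $E$ during the last $1,2,4,\dots$ steps before time $0$, reusing the random numbers, until the two results agree. The common result has law $\mu$ \cite{PW}.

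For the analysis, let every edge be updated at rate one in continuous time. For $F\subseteq E$, let $X^{F,+}$ and $X^{F,-}$ start from $E$ and $\emptyset$ and carry out only the updates in $F$. All chains use the same random numbers, so
\[
X_t^{F,-}\subseteq X_t^{F',-}\subseteq X_t^{F',+}\subseteq X_t^{F,+}\qquad\text{for }F\subseteq F'.
\]
Let $t^*$ be the time at which $X^{E,+}$ and $X^{E,-}$ meet. By \cite{PW}, $T_\beta(G)$ equals $m\,\E t^*$ up to absolute constant factors. The law of $t^*$ is the same for $(G,\beta)$ and $(G^*,\beta^*)$, as one sees by replacing $\xi$ with $1-\xi$.

We define the mixing time $\tau$, in discrete steps, with total variation distance $1/(2e)$. Then $\tau\ge1/(2\gap)$, where $\gap$ is the spectral gap \cite[Chapter 12]{LPW}. By the coupling inequality and Markov's inequality, coupling from the past needs on average at least a constant multiple of $\tau$ steps, for any chain and any coupling.

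One quantity controls all three chains. Put $\nabla_ef(\omega)=f(\omega\cup e)-f(\omega\setminus e)$ and
\[
D(f)=\max_{e\in E}\E_\mu(\nabla_ef)^2,\qquad
\lambda(G,\beta)=\min_{f\text{ nonconstant}}\frac{D(f)}{\Var_\mu f}.
\]
Clearly $\lambda(G,\beta)=\lambda(G^*,\beta^*)$. The next statement is a version of the comparison inequalities in \cite{U2,U3}.

\begin{proposition}\label{prop-compare}
Let $\lambda=\lambda(G,\beta)$. The gap of the edge dynamics is at most $\lambda$, and that of the Swendsen--Wang dynamics is at most $m\lambda$. Suppose that at most one vertex has a fixed color, that every edge has an endpoint among the other vertices, and that these have degree at most $\Delta$. Then the gap of the spin dynamics is at most $2\Delta^2e^{\beta\Delta}\lambda$.
\end{proposition}

\begin{proof}
The Dirichlet form of the edge dynamics is at most $D(f)$. Since the edges are independent given $\sigma$, the Efron--Stein inequality gives
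\begin{equation}\label{eq-ES}
\E\Var(f\mid\sigma)\le mD(f).
\end{equation}
The left side is the Dirichlet form of the chain $\omega\to\sigma\to\omega'$, which has the same nonzero eigenvalues as the Swendsen--Wang dynamics.

For the spin dynamics, note that fixing one color does not change the law of $\omega$. Put $g(\sigma)=\E[f\mid\sigma]$, and let $f_v(\omega)$ be the value of $f$ after closing all edges at $v$. Then $\E[f_v\mid\sigma]$ does not depend on $\sigma(v)$. So the expected variance of $g$ under resampling of $\sigma(v)$ is at most $\E(f-f_v)^2$.

Close the edges at $v$ one at a time. Each intermediate configuration has density at most $(1-p)^{-\Delta}=e^{\beta\Delta}$ with respect to $\mu$. Hence $\E(f-f_v)^2\le\Delta^2e^{\beta\Delta}D(f)$, and with \eqref{eq-ES}
\[
\Var f\le mD(f)+\Var g\le\bigl(m+\Delta^2e^{\beta\Delta}/\gap\bigr)D(f).
\]
A test function of a single color shows that $1/\gap$ is at least the number of updated vertices. Thus $m\le\Delta/\gap$, and the claim follows.
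\end{proof}

We say that $G$ has \emph{width} at most $\ell$ if its edges can be ordered so that every initial segment shares at most $\ell$ vertices with the remaining edges. The following bound is known, see \cite{GeS}.

\begin{proposition}\label{prop-width}
On a graph of width at most $\ell$, the continuous-time edge dynamics is within total variation distance $e^{-z}$ of $\mu$ after time $Cmq^{2\ell}(m+z)$. Here $C$ depends only on $q$ and on a lower bound for $\min\{p,1-p\}$.
\end{proposition}

\begin{proof}
Turn $\omega$ into $\omega'$ by correcting the edges in the given order. Let $\eta$ be an intermediate state, and let $\eta'$ be the state with the roles of $\omega$ and $\omega'$ exchanged. Then $|\kappa(\omega)+\kappa(\omega')-\kappa(\eta)-\kappa(\eta')|\le2\ell$, so $\mu(\omega)\mu(\omega')\le q^{2\ell}\mu(\eta)\mu(\eta')$. The transition and $\eta'$ determine $(\omega,\omega')$. The canonical path bound \cite[Chapter 13]{LPW} therefore gives relaxation time at most $Cmq^{2\ell}$. Finally, $\min\mu\ge e^{-Cm}$.
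\end{proof}

\section{Connection probabilities near the critical temperature}

In this section $0<\delta\le1$ and $h\le-\delta$. We show that the decay in Theorem~\ref{th-decay} survives any boundary condition at distances of order $1/\delta$ and beyond, with a rate that does not depend on $\delta$.

Let $\mu_n^1$ be the \emph{wired} measure on $\Lambda_n$, in which the vertices of $\partial\Lambda_n$ are identified. It dominates the law on $E(\Lambda_n)$ under every boundary condition. The proof below combines a minimal section argument, as in \cite{Bo}, with an inequality of Grimmett and Piza \cite{GP}.

\begin{lemma}\label{lem-wired}
There are $b,K_0>0$, depending only on $q$, such that
\[
\mu_n^1(A_n(0))\le e^{-bn}\qquad\text{for all } n\ge n_0:=\lceil K_0/\delta\rceil .
\]
\end{lemma}

\begin{proof}
Put $\eps=a/(4\log q)$ and fix an integer $R\ge5$ with $9e^{-aR}\le\eps/10$. We take $K_0\ge4R$.

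For an integer $k\in[n/2,3n/4]$, let $\C_k$ be the set of vertices joined to $\partial\Lambda_n$ by open edges outside $E(\Lambda_k)$, and put $W_k=\C_k\cap\partial\Lambda_k$. Reveal the edges outside $E(\Lambda_k)$ that touch $\C_k$. The other edges form a subgraph of $\Z^2$ that contains $\Lambda_k$. Their conditional law is the random cluster measure of this subgraph with $W_k$ identified. By Theorem~\ref{th-decay},
\begin{equation}\label{eq-section}
\mu_n^1\bigl(A_n(0),\,|W_k|\le\eps n\bigr)\le q^{\eps n}e^{-ak}\le e^{-an/4}.
\end{equation}

Let $Y$ count the vertices $v\in\Lambda_n$ for which $A_R(v)$ occurs. There are at least $n/5$ values of $k$. So if $|W_k|>\eps n$ for all of them, the increasing event $B=\{Y\ge\eps n^2/5\}$ occurs. We may assume that $B\neq\emptyset$.

Let $H_B(\omega)$ be the least number of edges that must be opened to reach $B$. Consider the free measure $\mu'$ on $\Lambda_n$ with any parameter $h'\le0$. It satisfies $\E Y\le9n^2e^{-aR}\le\eps n^2/10$. Opening an edge raises $Y$ by at most $9R^2$, so $\E H_B\ge\eps n^2/(90R^2)$. The function $|\omega|+H_B(\omega)$ is increasing and equals $|\omega|$ on $B$. By the FKG inequality,
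\[
\frac{d}{dh'}\log\mu'(B)=\E\bigl[\,|\omega|\bigm|B\,\bigr]-\E|\omega|\ \ge\ \E H_B\ \ge\ \frac{\eps n^2}{90R^2}.
\]
We integrate from $h$ to $0$ and identify the $8n$ boundary vertices. This gives
\[
\mu_n^1(B)\le q^{8n}\exp\Bigl(-\frac{\eps\delta n^2}{90R^2}\Bigr)\le e^{-n}
\]
if $\delta n\ge K_0$ and $K_0$ is large. With \eqref{eq-section} we get $\mu_n^1(A_n(0))\le ne^{-an/4}+e^{-n}$. This is at most $e^{-bn}$ for $b=\min\{a/8,1/2\}$, again if $K_0$ is large.
\end{proof}

We also have to exclude paths along the boundary. For fixed $\delta$ this was done by Alexander \cite{Al}, but we need the dependence on $\delta$. Let $G$ be $G_L$ or $G_L^*$, and let $Q$ be its square of lattice vertices. The \emph{depth} $d(u)$ of $u\in Q$ is the largest $d$ with $\Lambda_d(u)\subseteq Q$. Put
\[
U_{r,w}(v)=\{u\in Q:\ \|u-v\|\le r,\ |d(u)-d(v)|\le2w\}.
\]
We say that $v$ \emph{escapes} if an open path in $Q$ joins it to a vertex $u$ with $\|u-v\|\ge r$ or $|d(u)-d(v)|\ge2w$. This event contains $A_r(v)$.

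\begin{lemma}\label{lem-boundary}
Let $n_0\le w\le r/100$. Given any state of the edges outside $E(U_{r,w}(v))$, the vertex $v$ escapes with probability at most
\[
9r^2e^{-bw}+e^{-\gamma r/w},\qquad\text{where }\gamma=e^{-C/\delta}.
\]
\end{lemma}

\begin{proof}
If $d(v)\ge w$, then escaping implies $A_w(v)$, and Lemma~\ref{lem-wired} applies. So let $d(v)<w$, and follow an escaping path until it first reaches depth $w$ or distance $r-w$ from $v$. If it reaches depth $w$ at a vertex $u$, then $A_w(u)$ occurs and $\Lambda_w(u)\subseteq U_{r,w}(v)$. A union bound over $u$ gives the first term.

Otherwise the path meets each of the sets
\[
\Gamma_k=\{u\in Q:\ \|u-v\|=k,\ d(u)<w\},
\]
where $k$ runs through the positive multiples of $3w$ up to $r-w$. Let $k_1,\dots,k_4$ be the distances from $v$ to the sides of $Q$, and discard $k$ if $0\le k_i-k<w$ for some $i$. At most four values are discarded, so at least $r/(4w)$ remain. For these, each side of $\partial\Lambda_k(v)$ either misses $Q$ or has distance at least $w$ from both parallel sides of $Q$. Hence $\Gamma_k$ has at most eight vertices of each depth.

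Let $D_k$ be the following decreasing event: all lattice edges at the vertices $u\in\Gamma_k$ with $d(u)<n_0$ are closed, and $A_{d(u)}(u)$ fails for all other $u\in\Gamma_k$. On $D_k$ the path cannot meet $\Gamma_k$. This event depends on the edge set $F_k=\bigcup_{u\in\Gamma_k}E(\Lambda_w(u)\cap Q)$, and the $F_k$ are disjoint subsets of $E(U_{r,w}(v))$. By the FKG inequality and Lemma~\ref{lem-wired}, the probability of $D_k$ given all edges outside $F_k$ is at least
\[
(1-p_c)^{32n_0}\prod_{d\ge1}(1-e^{-bd})^8\ \ge\ 4\gamma .
\]
So all $D_k$ fail with probability at most $(1-4\gamma)^{r/(4w)}\le e^{-\gamma r/w}$.
\end{proof}

The last lemma is the usual exploration argument, and it holds for every $p$. Let $G$ be any graph with vertex set $Q$ or $Q\cup\{v^*\}$ in which every edge has an endpoint in $Q$.

\begin{lemma}\label{lem-screen}
Let $F_0\subseteq F\subseteq E$. Let $\C$ be the set of vertices of $Q$ that are joined by an open path in $Q$, possibly of length zero, to an endpoint of an edge outside $F$. For every increasing event $I$ that depends only on $F_0$,
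\[
\mu^{F,+}(I)-\mu^{F,-}(I)\le\mu^{F,+}(\text{an open edge of $F_0$ touches }\C).
\]
\end{lemma}

\begin{proof}
Reveal $\C$ and all edges that touch it. The open ones among them meet the rest of the graph at most in $v^*$. So the unrevealed edges, which all lie in $F$, have law $\mu^{G-\C}$. Extended by closed edges, this law is dominated by $\mu^{F,-}$. If no revealed edge of $F_0$ is open, then $I$ therefore has conditional probability at most $\mu^{F,-}(I)$.
\end{proof}

\section{Sampling on the square lattice}

We start with the bottleneck. Let $h>0$ be small, take $n_0$ from Lemma~\ref{lem-wired} with $\delta=h$, and put
\[
n=\Bigl\lfloor\frac{a}{80h}\Bigr\rfloor,\qquad s=\max\{n_0,n+1\}.
\]
Let $S$ be the event that all clusters have diameter at most $2n$. Let $o$ be a central vertex of $G_L$, and let $\K$ be the event that $\Lambda_s(o)$ has an open left-right crossing. Then $S\cap\K=\emptyset$.

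\begin{proposition}\label{prop-bottleneck}
There are $h_0,K_1>0$ such that the following holds on $G_L$ for $0<h\le h_0$ and $L\ge K_1/h$. We have $\mu(\K)\ge1/2$, every edge $e$ satisfies
\begin{equation}\label{eq-exit}
\mu(\omega\in S,\ \omega\cup e\notin S)\le2e^{-an/2}\mu(S),
\end{equation}
and $\lambda(G_L,\beta)\le e^{-c/h}$.
\end{proposition}

\begin{proof}
Choose $K_1$ so that $L\ge5s$. If $\K$ fails, there is a dual top-bottom crossing. Then $A_s(u)$ occurs in the dual configuration for one of the $2s$ faces $u$ just above $\Lambda_s(o)$. The dual has parameter $-h$, so Lemma~\ref{lem-wired} gives $\mu(\K^c)\le2se^{-bs}\le1/2$.

If $\omega\in S$ and $\omega\cup e\notin S$, then $A_n(v)$ occurs for an endpoint $v$ of $e$. So we bound $\mu(A_n(v)\mid S)$. Reveal all clusters that contain a vertex outside $\Lambda_{2n}(v)$, together with the closed edges around them. On $S$, the vertex $v$ is not in one of these clusters. The remaining vertices induce a subgraph $H$ of $\Lambda_{2n}(v)$, which has at most $40n^2$ edges.

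Given $S$ and the revealed edges, the law on $H$ is $\mu^H_p$ conditioned on a decreasing event. By the FKG inequality, this conditioning does not raise the probability of $A_n(v)$. The density of $\mu^H_p$ with respect to $\mu^H_{p_c}$ is at most $e^{40hn^2}$. Theorem~\ref{th-decay} now yields
\[
\mu(A_n(v)\mid S)\le e^{40hn^2-an}\le e^{-an/2},
\]
which proves \eqref{eq-exit}.

Let $f$ be the indicator of $S$. The function $\nabla_ef$ does not depend on the state of $e$, and $e$ is closed with conditional probability at least $e^{-\beta}$. Hence $D(f)\le2e^{\beta}e^{-an/2}\mu(S)$. Since $\mu(S)\le1/2$, we also have $\Var f\ge\mu(S)/2$.
\end{proof}

\begin{theorem}\label{th-square}
For $q>4$ there are $c,C,K,\delta_0>0$ such that the following holds for $L\ge2$ and $0<\delta:=|\beta-\beta_c|\le\delta_0$.
\begin{itemize}
\item[(i)] $T_\beta(G_L)\ge e^{c/\delta}N$ if $\beta>\beta_c$ and $L\ge K/\delta$, and also if $\beta<\beta_c$ and $L\ge e^{K/\delta}$.
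\item[(ii)] If $\beta>\beta_c$ and $L\ge K/\delta$, the three chains have mixing time at least $e^{c/\delta}/N$, on $G_L$ and on its dual.
\item[(iii)] $T_\beta(G_L)\le e^{C/\delta}N(\log N)^2$.
\end{itemize}
\end{theorem}

Part (ii) follows at once from Propositions \ref{prop-compare} and \ref{prop-bottleneck}, with $\Delta=4$.

\begin{proof}[Proof of (i)]
By duality we may work on the graph $G\in\{G_L,G_L^*\}$ on which $h>0$. Put $M=\lceil e^{an/8}\rceil$ and $t=\sqrt M$. If $Q$ has side at least $M$, let $J$ be an $M\times M$ subsquare. Otherwise, for $K$ large, our assumptions force $\beta>\beta_c$ and $G=G_L$, and we take $J=G$. In both cases Proposition~\ref{prop-bottleneck} applies to $J$, and $S$, $\K$ and $o$ now refer to $J$. Let $X=X^{E(J),-}$ and $Y=X^{E,-}$, so that $X\subseteq Y$. Limits are taken as $\delta\to0$.

By \eqref{eq-exit}, the stationary chain on $J$ leaves $S$ at rate at most $4M^2e^{-an/2}\mu^J(S)$. So the chain started from $\mu^J(\cdot\mid S)$ leaves $S$ before time $t$ with probability at most $4tM^2e^{-an/2}=o(1)$. This chain dominates $X$, and $S$ is decreasing. Hence $X$ stays in $S$ until time $t$ with probability $1-o(1)$.

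Suppose that it does, and that an update of $e\in E(J)$ creates a disagreement between $X$ and $Y$. Then the endpoints of $e$ are joined by a path in $Y\setminus e$, but by none in $X\setminus e$. The first edge of this path that is not in $X$ is an earlier disagreement within distance $2n$ of $e$. We can trace disagreements back in this way until we leave $E(J)$.

If $J=G$, there are no disagreements. Otherwise, a disagreement in $\Lambda_s(o)$ at time $t$ gives $k=\lfloor M/(13n)\rfloor$ updates at decreasing times, starting in $\Lambda_s(o)$, with successive edges within distance $2n$. The expected number of such sequences is at most $Cs^2(Cn^2t)^k/k!=o(1)$.

Therefore $Y_t\notin\K$ with probability $1-o(1)$. But $X^{E,+}_t$ stochastically dominates $\mu^J$ on $E(J)$, so it lies in $\K$ with probability at least $1/2$. Thus $t^*>t$ with probability at least $1/3$, and $T_\beta(G_L)\ge cN\sqrt M$.
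\end{proof}

\begin{proof}[Proof of (iii)]
Now we work on the graph $G\in\{G_L,G_L^*\}$ on which $h\le-\delta$. For each edge $e$ fix an endpoint $v_e\in Q$. Let $B_r(e)=\{f\in E:\|v_f-v_e\|\le r\}$, a set of at most $36r^2$ edges. Define
\begin{align*}
\varphi(r,t)&=\max_e\ \Pr\bigl(e\in X_t^{B_r(e),+}\setminus X_t^{B_r(e),-}\bigr),\\
\psi(r)&=\max_e\ \bigl[\mu^{B_r(e),+}(e\text{ open})-\mu^{B_r(e),-}(e\text{ open})\bigr].
\end{align*}

\emph{Step 1: a recursion.} We follow Martinelli and Olivieri \cite{MO}, whose argument was adapted to the random cluster model in \cite{HS,GS}, and show that
\begin{equation}\label{eq-rec}
\varphi(2r,2t)\le\psi(r)+36r^2\varphi(r,t)^2.
\end{equation}
Put $B=B_r(e)$. Since $B_r(f)\subseteq B_{2r}(e)$ for $f\in B$, the chains $X^{B_{2r}(e),\pm}$ differ on $B$ at time $t$ with probability at most $36r^2\varphi(r,t)$. Given this event, they differ at $e$ at time $2t$ with probability at most $\varphi(r,t)$.

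If they agree on $B$ at time $t$, then they agree there with a stationary chain $Z$ on $G$ that uses the same updates. From then on they lie between two chains $Y^\pm$ that are updated only in $B$, start from $Z_t$ on $B$, and are open, respectively closed, outside $B$. The unconditioned law of $Z_t$ on $B$ lies between $\mu^{B,-}$ and $\mu^{B,+}$. So at all times $Y^+$ is stochastically below $\mu^{B,+}$, and $Y^-$ is above $\mu^{B,-}$. Hence they differ at $e$ with probability at most $\psi(r)$. This proves \eqref{eq-rec}.

\emph{Step 2: equilibrium.} For $n_0\le w\le r/100$, let $F=\{f:v_f\in U_{r,w}(v_e)\}\subseteq B_r(e)$. Apply Lemma~\ref{lem-screen} with $F_0=\{e\}$. If $e$ is open and touches $\C$, then $v_e$ escapes. So Lemma~\ref{lem-boundary} gives
\begin{equation}\label{eq-F}
\mu^{F,+}(e\text{ open})-\mu^{F,-}(e\text{ open})\le9r^2e^{-bw}+e^{-\gamma r/w}.
\end{equation}
By monotonicity the right side also bounds $\psi(r)$. Let $r_0=\lceil e^{C_1/\delta}\rceil$ with $C_1$ large, so that in particular $\gamma\ge2r_0^{-1/4}$. The choice $w=\lceil\sqrt r\,\rceil$ gives
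\begin{equation}\label{eq-psi}
576\,r^2\psi(r)\le\tfrac14\exp\bigl(-\sqrt{2r/r_0}\bigr)\qquad\text{for }r\ge r_0.
\end{equation}

\emph{Step 3: the initial scale.} Take $r=r_0$ and $w=\lceil(6/b)\log r_0\rceil$, which is admissible if $C_1$ is large. Then the right side of \eqref{eq-F} is at most $10r_0^{-4}$.

Apart from $v^*$, the endpoints of $F$ lie in a square ring of thickness $O(w)$, or in a square of side $O(w)$. The set $Q\setminus U_{r,w}(v_e)$ has a bounded number of components, and so the edges outside $F$ contract to a bounded number of vertices. Ordering $F$ by a sweep around the ring, we see that both $X^{F,\pm}$ are edge dynamics on graphs of width $O(w)$. By Proposition~\ref{prop-width}, they are within $r_0^{-4}$ of equilibrium at time $t_0=r_0^C$. Thus $\varphi(r_0,t_0)\le12r_0^{-4}$.

\emph{Step 4: iteration.} Put $r_k=2^kr_0$ and $u_k=144r_k^2\varphi(r_k,2^kt_0)$. Then $u_0\le1/(2e)$, and \eqref{eq-rec} and \eqref{eq-psi} give
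\[
u_{k+1}\le u_k^2+\tfrac14\exp\bigl(-2^{(k+1)/2}\bigr).
\]
By induction, $u_k\le\frac12\exp(-2^{k/2})$. Take the least $k$ with $2^k\ge(\log m)^2$. A union bound over the edges gives $\Pr(t^*>2^kt_0)\le1/2$. By restarting the two chains we obtain $\E t^*\le4t_0(\log m)^2$. Since $m\le2N$ and $t_0\le e^{C/\delta}$, this proves (iii).
\end{proof}

\section{Sampling on subsets of the square lattice}\label{sec-subset}

Fix $\beta>\beta_c$. From now on, constants may also depend on $\beta$. We build a subset of $\Z^2$ that imitates $G_L$ at an inverse temperature just above $\beta_c$. Vertices are replaced by large squares and edges by bundles of paths. The lemmas of Section~4 apply to the dual model with $\delta=\min\{1,\beta-\beta_c\}$.

The first step shows that a large square, seen from well separated boundary vertices, behaves like a star. Let $r$ be large and even. In $G_R$, choose boundary vertices $x_1,\dots,x_k$, called \emph{terminals}, at distance at least $9r$ from each other and from the corners. Let $\eta_i$ be the indicator of $A_r(x_i)$. Call a configuration on a square \emph{good} if no dual open path that avoids the outer vertex has diameter $r/2$ or more.

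\begin{lemma}\label{lem-star}
There are $c>0$ and numbers $\rho=\rho(r)\in[c,1-c]$ such that the following holds with $\eps=R^2e^{-c\sqrt r}$.
\begin{itemize}
\item[(a)] Under $\mu_p^{G_R}$, the configuration is good with probability at least $1-\eps$.
\item[(b)] In a good configuration, distinct terminals $x_i,x_{i'}$ are connected if and only if $\eta_i=\eta_{i'}=1$.
\item[(c)] The law of $(\eta_1,\dots,\eta_k)$ is within total variation distance $k\eps$ of that of independent Bernoulli$(\rho)$ variables.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem-boundary} to the dual, with radius $r/2$ and $w=\lceil\sqrt r\,\rceil$, and take a union bound. The same bound holds for every smaller square.

(b) If $\eta_i=0$, the cluster of $x_i$ contains no other terminal. Two distinct clusters are separated by a minimal cut of closed edges, which is a dual cycle. In a good configuration all edges of this cut lie in a subsquare of diameter $r/2$. The complement of this subsquare is connected, so one side of the cut lies inside the subsquare. Hence at most one cluster has diameter $r$ or more.

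(c) Choose coordinates in which $x_i=0$ lies on the bottom side, and put $J_i=[-2r,2r]\times[0,4r]$. The squares $J_i$ are disjoint. Let $\rho=\mu_p^{J_i}(A_r(x_i))$, which does not depend on $i$.

Apply Lemma~\ref{lem-screen} in $G_R^*$, where $F$ and $F_0$ are the duals of $E(J_i)$ and $E(J_i\cap\Lambda_r)$, and $I=\{\eta_i=0\}$. Under $\mu^{F,+}$ the primal configuration on $J_i$ has law $\mu^{J_i}_p$. If an edge of $F_0$ touches $\C$, then this configuration is not good. So, given any state of the edges outside $E(J_i)$, the probability of $\eta_i=1$ lies in $[\rho,\rho+\eps]$. This implies (c).

It remains to bound $\rho$. Isolating $x_i$ shows that $1-\rho\ge(1-p)^3$. If $\eta_i=0$, a minimal cut of closed edges separates $0$ from $J_i\setminus\Lambda_{r-1}$. It contains a boundary edge of $J_i$ and an edge $e_y=\{(0,y),(0,y+1)\}$ with $0\le y<r$. The face $u_y$ to the right of $e_y$ has depth $y$ and is joined to the outer vertex, so $A_y(u_y)$ occurs in the dual. This is impossible if $e_y$ is open for all $y<n_0$ and $A_y(u_y)$ fails for all $n_0\le y<r$. The FKG inequality and Lemma~\ref{lem-wired} give $\rho\ge\hat p^{\,n_0}\prod_{y\ge1}(1-e^{-by})>0$.
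\end{proof}

\begin{theorem}\label{th-subset}
For $q>4$ and $\beta>\beta_c$ there are $c>0$ and connected induced subgraphs $G$ of $\Z^2$, with arbitrarily large numbers $N$ of vertices, such that $T_\beta(G)$ and the mixing times of the three chains, on $G$ and on its dual, are at least $\exp(c\sqrt N/(\log N)^3)$.
\end{theorem}

\begin{proof}
Let $L$ be large, and put
\[
j=\lceil C_2\log L\rceil,\qquad r=2\lceil C_3(\log L)^2\rceil,\qquad R=10r(j+1)+1.
\]
We choose $C_2$ in Step 2 and then $C_3$ in Step 3.

\emph{Step 1: the graph.} Arrange $L^2$ copies of $G_R$, called \emph{blocks}, in a square array, with three empty rows or columns between neighbors. Consider two horizontal neighbors, and choose coordinates in which their facing sides are $\{0\}\times[0,R-1]$ and $\{4\}\times[0,R-1]$. For $i=1,\dots,j'$, join them by the path that runs in straight segments through
\[
(0,10ri),\quad(2,10ri),\quad(2,10ri+\ell_i),\quad(4,10ri+\ell_i).
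\]
It has $4+\ell_i$ edges. The numbers $1\le j'\le j$ and $0\le\ell_i\le r$ are chosen below and are the same for all pairs. Join vertical neighbors in the same way.

The result $G$ is a connected induced subgraph of $\Z^2$ without bridges. The ends of the paths are the terminals, and each block has at most $4j$ of them. Every bounded face has $O(R)$ edges, and
\begin{equation}\label{eq-size}
L^2\le N\le CL^2(\log L)^6 .
\end{equation}

Let $\widetilde G$ be obtained by replacing each block with a star whose center is joined to the terminals of the block. The star edges get the parameter $\tilde p$ with $\tilde p/(1-\tilde p)=q\rho/(1-\rho)$. On a star alone, the edges are then open independently with probability $\rho$.

\emph{Step 2: tuning.} Declare an edge of $G_L$ open if, in $\widetilde G$, one of the corresponding paths is open together with its two star edges. By the series and parallel laws \cite[Theorem 3.89]{G}, the resulting configuration has the random cluster law on $G_L$ at inverse temperature
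\[
\beta'=\sum_{i=1}^{j'}\beta_{\ell_i},\qquad
\beta_\ell=\log\Bigl(1+\frac{q\theta_\ell}{1-\theta_\ell}\Bigr),\qquad
\theta_\ell=\rho^2\hat p^{\,4+\ell}.
\]
Here $c\hat p^{\,\ell}\le\beta_\ell\le C\hat p^{\,\ell}$, uniformly in $r$.

We choose the lengths greedily, as is customary for such gadgets (cf.\ \cite{GoJ}). Start with $y=\beta_c+2K_1/L$. While $y>K_1/L$, add a path with the least $\ell\ge0$ for which $\beta_\ell\le y$, and subtract $\beta_\ell$ from $y$. In each round $\beta_\ell\ge cy$, because either $\ell=0$ and $y$ is bounded, or $\beta_\ell\ge c\beta_{\ell-1}>cy$. So there are $O(\log L)$ rounds and all $\ell_i$ are $O(\log L)$, uniformly in $r$. This fixes $C_2$, and we obtain $K_1/L\le\beta'-\beta_c\le2K_1/L$. Proposition~\ref{prop-bottleneck} gives
\begin{equation}\label{eq-small}
\lambda(G_L,\beta')\le e^{-cL}.
\end{equation}

\emph{Step 3: comparison of $G$ and $\widetilde G$.} Map a configuration $\omega$ on $G$ to the configuration $(\eta,\zeta)$ on $\widetilde G$. Here $\zeta$ is the restriction of $\omega$ to the paths, and the star edges of a block $B$ are given by the vector $\eta_B$ of Lemma~\ref{lem-star}, computed inside $B$. We claim that the image of $\mu^G$ is pointwise within a factor $2$ of $\mu^{\widetilde G}$.

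Let $P$ be the product measure under which the blocks have law $\nu=\mu_p^{G_R}$ and the path edges are Bernoulli$(\hat p)$. Let $z(\omega)$ be the cycle rank of the graph of open path edges, after identifying terminals that are connected inside their block. Then
\[
\kappa(\omega)=\sum_B\kappa(\omega|_B)-|\zeta|+z(\omega)+\text{const},
\]
and so $\mu^G(\omega)\propto P(\omega)q^{z(\omega)}$. In the same way,
\[
\mu^{\widetilde G}(\eta,\zeta)\propto P(\zeta)\,q^{\tilde z(\eta,\zeta)}\prod_B\pi(\eta_B),
\]
where $\pi$ is the Bernoulli$(\rho)$ product law and $\tilde z$ is the corresponding cycle rank for the stars.

By Lemma~\ref{lem-star}(b), a good block connects the same terminals as its star. Every other block changes the cycle rank by at most $4j$. Sum $P(\omega)q^{z(\omega)}$ over the preimage of $(\eta,\zeta)$, and divide by $P(\zeta)q^{\tilde z(\eta,\zeta)}$. By Lemma~\ref{lem-star}(a), the result lies between
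\[
\prod_B\bigl(\nu(\eta_B)-\eps\bigr)_+\qquad\text{and}\qquad\prod_B\bigl(\nu(\eta_B)+q^{4j}\eps\bigr).
\]
We have $|\nu(\eta_B)-\pi(\eta_B)|\le4j\eps$ and $\pi(\eta_B)\ge c^{4j}$. So each factor equals $\pi(\eta_B)$ up to a relative error of $C^j\eps=C^jR^2e^{-c\sqrt r}$. This is at most $L^{-3}$ if $C_3$ is large. There are $L^2$ factors, and the claim follows after normalization.

\emph{Step 4: the bottleneck.} Let $\Phi$ be the composition of the maps from Steps 3 and 2. The image of $\mu^G$ under $\Phi$ is within a factor $2$ of the random cluster measure on $G_L$ at $\beta'$. The coordinates of $\Phi$ depend on disjoint sets of edges. So for every edge $e$ of $G$ there is an edge $e'$ of $G_L$ with $|\nabla_e(f\circ\Phi)|\le|\nabla_{e'}f|\circ\Phi$ for all $f$. Hence $D(f\circ\Phi)\le2D(f)$, while $\Var(f\circ\Phi)\ge\frac12\Var f$. With \eqref{eq-small},
\[
\lambda(G^*,\beta^*)=\lambda(G,\beta)\le4e^{-cL}.
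\]
Now apply Proposition~\ref{prop-compare}, with $\Delta=4$ on $G$ and $\Delta=O((\log L)^3)$ on $G^*$. All the mixing times, and therefore also $T_\beta(G)$, are at least $e^{cL}$. By \eqref{eq-size}, $L\ge c\sqrt N/(\log N)^3$.
\end{proof}

\begin{remark}\label{rem-sharp}
The bound on $T_\beta$ in Theorem~\ref{th-subset} is optimal up to the logarithmic factor in the exponent. By recursive use of the planar separator theorem, every subgraph of $\Z^2$ with $N$ vertices has width $O(\sqrt N)$. Proposition~\ref{prop-width} and a union bound over the edges then give $T_\beta(G)\le e^{C\sqrt N}$.

The threshold $\beta_c$ is also optimal. Fix $\beta<\beta_c$, let $G$ be any subgraph of $\Z^2$, and take $r=\lceil C\log N\rceil$. Lemmas \ref{lem-wired} and \ref{lem-screen} give $\psi(r)\le e^{-br}\le N^{-5}$. The chains $X^{B_r(e),\pm}$ run on graphs of width $O(r)$. So $\varphi(r,t)\le2N^{-5}$ at a polynomial time $t$, and $T_\beta(G)$ is polynomial in $N$.

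Finally, there is no such example for the Ising model, because for $q=2$ the edge dynamics mixes in polynomial time on every graph \cite{GuJ}.
\end{remark}

\end{document}
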